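\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{Rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{Convex scores and true skewness of the Tracy--Widom and KPZ distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the logarithmic derivative of the Tracy--Widom density is convex for every $\beta>0$. The same holds for the one-point density of the KPZ equation with narrow wedge initial data at every positive time, for the free energy of the O'Connell--Yor polymer, and for the largest eigenvalue in several ensembles of finite size. It follows that the Fr\'echet $p$-means of these laws lie above the mode and increase strictly over all $p>0$. We also prove that all equal-time three-point cumulants of the narrow wedge KPZ equation, and all three-point cumulants of the Airy$_2$ process, are nonnegative. The proofs rest on a general criterion obtained by coupling four Langevin diffusions.
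\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the largest eigenvalue of a large random matrix, or the height of a randomly growing interface. Its fluctuations are visibly asymmetric. For the Tracy--Widom laws $TW_\beta$ with $\beta=1,2,4$, numerical computation gives moment coefficients of skewness close to $0.293$, $0.224$ and $0.166$. For every $\beta>0$ the right tail is known to be the heavier one \cite{RRV}. Neither kind of information describes the asymmetry of the density as a whole. Here we trace this asymmetry to one inequality that holds at every point: the third derivative of the log-density is nonnegative.

We use the notion of skewness introduced by Kovchegov \cite{K}. Given a density $f$ and $p>0$, put
\begin{equation}\label{eq:M}
M(a,p)=\int_0^\infty x^{p-1}\big(f(a+x)-f(a-x)\big)\,dx .
\end{equation}

\begin{Def}[\cite{K}]\label{def:true}
The {\bf $p$-mean} $\nu_p$ is the root of $M(\cdot,p)$, provided there is exactly one. The mode is denoted by $\nu_0$. A unimodal law with all moments finite is {\bf truly mode positively skewed over the full domain} if $\nu_p$ is well defined and strictly increasing on $[0,\infty)$.
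\end{Def}

\noindent
Since $\nu_1$ is the median, $\nu_2$ is the mean, and $M(\nu_2,4)$ is the third central moment, such a law satisfies
$$\mathrm{mode}~<~\mathrm{median}~<~\mathrm{mean}$$
and has a positive moment coefficient of skewness. In \cite{K} the monotonicity of $\nu_p$ is derived from strict stochastic dominance of $x^{p-1}f(\nu_p+x)$ over $x^{p-1}f(\nu_p-x)$, both normalized to be densities on $(0,\infty)$. The examples in \cite{K,KNPW} are checked using a formula for $f$. No comparably simple formula is available for the laws considered below, so we look for a property that can be read off from the underlying particle system and that survives limits.

\begin{Def}\label{def:S}
A law belongs to the {\bf class $\cS$} if its density $f$ is positive and differentiable on an interval $(L,\infty)$, $L\ge-\infty$, vanishes to the left of $L$, and has a {\bf score} $s=(\log f)'$ that is nonincreasing and convex on $(L,\infty)$.
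\end{Def}

\noindent
Monotonicity of the score is log-concavity, which was already known for $TW_\beta$ \cite{BK}. Our subject is convexity.

\medskip
\noindent
Next, we describe the models. For $\beta>0$, the $\beta$-ensemble with potential $V$ has density proportional to
\begin{equation}\label{eq:beta}
\prod_{i<j}(x_i-x_j)^\beta\prod_{i=1}^N e^{-V(x_i)},\qquad x_1>\dots>x_N .
\end{equation}
The Hermite ensemble has $V(x)=x^2/2$ on $\R$, and the Laguerre ensemble has $V(x)=x-\alpha\log x$ on $(0,\infty)$. For independent Brownian motions $B_1,\dots,B_N$ with drifts $\theta_1,\dots,\theta_N$, the partition function of the O'Connell--Yor polymer is
\begin{equation}\label{eq:OY}
Z_N(t)=\int\limits_{0=s_0<s_1<\dots<s_N=t}\exp\Big\{\sum_{i=1}^N\big(B_i(s_i)-B_i(s_{i-1})\big)\Big\}\,ds_1\cdots ds_{N-1}.
\end{equation}
The narrow wedge solution of the KPZ equation is $h=\log Z$, where $\partial_tZ=\frac12\partial_x^2Z+Z\xi$, $Z(0,\cdot)=\delta_0$, and $\xi$ is space-time white noise.

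\begin{thm}\label{thm:main}
Let $\beta>0$, $N\ge2$ and $t>0$. The law of each of the following random variables belongs to $\cS$:
\begin{itemize}
\item[(a)] the largest point of the $\beta$-Hermite ensemble, and that of the $\beta$-Laguerre ensemble with $\alpha\ge0$;
\item[(b)] the Tracy--Widom variable $TW_\beta$;
\item[(c)] the free energy $\log Z_N(t)$, for any drifts;
\item[(d)] the largest eigenvalue of $A+G$, where $A$ is a fixed Hermitian $N\times N$ matrix and $G$ is a GUE matrix;
\item[(e)] the narrow wedge KPZ height $h(t,x)$, for any $x\in\R$.
\end{itemize}
Each of these laws satisfies the above stochastic dominance for all $p>0$ and is truly mode positively skewed over the full domain.
\end{thm}

\noindent
The method also determines the sign of joint skewness. Write $\kappa_3(X_1,X_2,X_3)=E\prod_{i=1}^3(X_i-EX_i)$.

\begin{thm}\label{thm:three}
Let $h$ be the narrow wedge solution of the KPZ equation and let $\mathcal A$ be the Airy$_2$ process. For all $t>0$ and $x_1,x_2,x_3\in\R$,
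$$\kappa_3\big(h(t,x_1),h(t,x_2),h(t,x_3)\big)\ge0
\quad\text{and}\quad
\kappa_3\big(\mathcal A(x_1),\mathcal A(x_2),\mathcal A(x_3)\big)\ge0 .$$
\end{thm}

\noindent
In Sect.~\ref{sec:score} we show that a convex score forces true skewness. The coupling criterion is proved in Sect.~\ref{sec:coupling}, Theorem~\ref{thm:main} in Sect.~\ref{sec:examples}, and Theorem~\ref{thm:three} in Sect.~\ref{sec:several}. The idea can be seen with a single particle.

\begin{ex}[One particle]\label{ex:one}
Let $V$ be smooth and uniformly convex with $V'''\le0$. Run the diffusions $dY^z=(z-V'(Y^z))\,dt+\sqrt2\,dB$, $z\in\R$, from the same point and with the same noise. The drift is a convex function of $(z,y)$, so the average of $Y^{z-\delta}$ and $Y^{z+\delta}$ never falls below $Y^z$. Hence the mean of the stationary law, whose density is proportional to $e^{zy-V(y)}$, is convex in $z$. Its second derivative is the third central moment, which is therefore nonnegative.

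With many particles we will not compare the paths coordinate by coordinate. Instead, we pair their second difference with a vector that is transported backward in time.
\end{ex}

\section{True positive skewness via convex scores}\label{sec:score}

The next proposition is the general form of an argument used for the skew-normal law in \cite{KNPW}.

\begin{prop}\label{prop:skew}
Suppose $f\in\cS$ is not a normal density. Then $f$ is truly mode positively skewed over the full domain. Moreover, for every $p>0$, the normalized density $x^{p-1}f(\nu_p+x)$ on $(0,\infty)$ strictly stochastically dominates the normalized density $x^{p-1}f(\nu_p-x)$.
\end{prop}

\begin{proof}
If $s$ vanished on an interval, then, being convex and nonincreasing, it would vanish on a right half-line. This is impossible for an integrable $f$. So the mode is unique (it may equal $L$).

A log-concave density is bounded and decays exponentially. Hence $M(\cdot,p)$ is continuous, and $M(a,p)\sim\mp|a|^{p-1}$ as $a\to\pm\infty$, so a root exists. Clearly $M(a,p)>0$ for $a\le L$. For $a>L$ and $x>0$, log-concavity makes $f(a+x)/f(a)$ nonincreasing in $a$ and $f(a-x)/f(a)$ nondecreasing in $a$. Thus $M(a,p)/f(a)$ is nonincreasing. It is strictly decreasing, since equal values at two points would make $f$ a multiple of a nontrivial translate of itself. So $\nu_p$ is well defined, and $M(a,p)>0$ exactly when $a<\nu_p$.

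Fix $p>0$, put $a=\nu_p$, and let $D(x)=f(a+x)-f(a-x)$. The function
$$g(x)=\log f(a+x)-\log f(a-x),\qquad 0\le x<a-L,$$
has derivative $s(a+x)+s(a-x)$, which is nondecreasing because $s$ is convex. So $g$ is convex and $g(0)=0$. Also, $D(x)>0$ for $x>a-L$.

If $D=0$ almost everywhere, then $L=-\infty$ and $s$ is both convex and odd about $a$. Then $s$ is affine and $f$ is normal, which we excluded. As $M(a,p)=0$, the function $D$ therefore takes both signs on sets of positive measure. By convexity of $g$, there is $c\in(0,\infty)$ such that $D\le0$ on $(0,c)$ and $D>0$ almost everywhere on $(c,\infty)$.

It follows that $\int_y^\infty x^{p-1}D(x)\,dx$ is nonnegative for all $y\ge0$ and positive at $y=c$. This is the strict stochastic dominance. For $q>p$,
$$M(\nu_p,q)=\int_0^\infty\big(x^{q-p}-c^{q-p}\big)\,x^{p-1}D(x)\,dx>0,$$
so $\nu_q>\nu_p$. Finally, the convex function $g$ is negative somewhere, so $2s(\nu_p)=g'(0)<0$. Hence $\nu_p>\nu_0$.
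\end{proof}

\begin{Rem}\label{rem:tilt}
The class $\cS$ is preserved by increasing affine maps. It is also preserved by the tilts $f(x)\mapsto e^{kx}f(x)/E[e^{kX}]$, which add a constant to the score. Thus, for a non-normal $X$ with law in $\cS$, the third derivative of $k\mapsto\log E[e^{kX}]$ is positive throughout the interior of the interval on which this function is finite.
\end{Rem}

\begin{lem}\label{lem:closed}
The class $\cS$, together with the point masses, is closed under weak convergence.
\end{lem}

\begin{proof}
Let $f_n\in\cS$ converge weakly to a law that is not a point mass. The limit has a log-concave density $f$, and $f_n\to f$ almost everywhere; see \cite{Borell} and \cite[Prop.~2]{CS}. Let $(L,R)$ be the interior of the support of $f$. By concavity, $\log f_n\to\log f$ on $(L,R)$, and the scores $s_n$ converge wherever $\log f$ is differentiable. The $s_n$ are convex and converge on a dense set, so they converge locally uniformly on $(L,R)$. The limit is convex, nonincreasing, and equal to $(\log f)'$.

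It remains to show $R=\infty$. Fix $x_1<x_2$ in $(L,R)$. To the right of $x_2$, the graph of $s_n$ lies above the line through $(x_1,s_n(x_1))$ and $(x_2,s_n(x_2))$. These lines converge, so $\liminf f_n(x)>0$ for every $x>x_2$.
\end{proof}

\section{Convex scores via coupling}\label{sec:coupling}

Write points of $\R^m\times\R^d$ as $x=(z,y)$ and vectors as $v=(v_z,v_y)$, and let $Pv=(0,v_y)$. Let $H$ be a smooth function on an open convex set $\Omega\subset\R^m\times\R^d$. For each $z$ with nonempty section $\Omega_z=\{y:(z,y)\in\Omega\}$, put
$$\Phi(z)=\log\int_{\Omega_z}e^{-H(z,y)}\,dy,\qquad \mu_z(dy)=e^{-H(z,y)-\Phi(z)}\,dy .$$
We call $H$ {\it regular} if the following two conditions hold for all such $z$.
\begin{itemize}
\item[(R1)] $\Phi$ is finite and differentiable, $\nabla_zH(z,\cdot)\in L^1(\mu_z)$, and $\nabla\Phi(z)=-\int\nabla_zH\,d\mu_z$.
\item[(R2)] From every starting point, the solution of
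\begin{equation}\label{eq:SDE}
dY_t=-\nabla_yH(z,Y_t)\,dt+\sqrt2\,dB_t
\end{equation}
stays in $\Omega_z$ for all time, and $\frac1T\int_0^T\varphi(Y_t)\,dt\to\int\varphi\,d\mu_z$ almost surely for each $\varphi\in L^1(\mu_z)$.
\end{itemize}
The second half of (R2) follows from the first. Indeed, a non-explosive elliptic diffusion on a domain with a finite reversible measure is positive recurrent and obeys the ergodic theorem \cite[Ch.~4]{Pinsky}.

\begin{thm}\label{thm:coupling}
Let $H$ be regular, and let $\cC=\{v:\ell_1(v)\ge0,\dots,\ell_J(v)\ge0\}$ be a cone defined by linear forms $\ell_j$. Suppose that
\begin{itemize}
\item[(C1)] $\Omega+\cC\subset\Omega$, and there is a constant $K$ with $|v|\le K|v_z|$ for all $v\in\cC$;
\item[(C2)] if $x\in\Omega$, $v\in\cC$ and $\ell_j(v)=0$, then $\ell_j\big(P\,D^2H(x)\,v\big)\le0$;
\item[(C3)] $D^3H(x)(u,v,w)\le0$ for all $x\in\Omega$ and $u,v,w\in\cC$.
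\end{itemize}
Then, whenever $\Omega_z\neq\emptyset$ and $a,b,c$ are the $z$-components of vectors in $\cC$,
\begin{equation}\label{eq:four}
c\cdot\Big(\nabla\Phi(z+a+b)-\nabla\Phi(z+a)-\nabla\Phi(z+b)+\nabla\Phi(z)\Big)\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Condition (C2) is linear in the Hessian, so it holds for averages of Hessians over segments in $\Omega$. Let $A(t)$ be a continuous family of such averages. By (C2), the vector $-PA(t)v$ lies in the tangent cone of $\cC$ at every $v\in\cC$. By Nagumo's invariance theorem \cite{Nagumo}, a solution of
\begin{equation}\label{eq:lin}
\dot v=-PA(t)\,v
\end{equation}
that starts in $\cC$ remains in $\cC$. Its $z$-component is constant, so (C1) bounds it uniformly in time.

\medskip
\noindent
{\it The coupling.} Choose $\bar a,\bar b,\bar c\in\cC$ with $z$-components $a,b,c$, and a point $x\in\Omega$ with $z$-component $z$. For $i,j\in\{0,1\}$ let $X^{ij}_t=(z+ia+jb,\,Y^{ij}_t)$ start at $x+i\bar a+j\bar b$. Here $Y^{ij}$ solves \eqref{eq:SDE} with parameter $z+ia+jb$, and the same Brownian motion drives all four equations. The noise cancels in the differences
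$$v=X^{10}-X^{00},\qquad v'=X^{11}-X^{01},\qquad w=X^{01}-X^{00}.$$
Each of them solves an equation of the form \eqref{eq:lin} and starts in $\cC$, so it stays in $\cC$. The second difference $W=v'-v$ therefore satisfies
$$W(0)=0,\qquad PW=W,\qquad |W|\le2K|a|,\qquad \dot W=-PG,$$
where
$$G=\nabla H(X^{11})-\nabla H(X^{10})-\nabla H(X^{01})+\nabla H(X^{00}).$$
The point $X^{11}-W=X^{00}+v+w$ lies in $\Omega$ by (C1). Adding and subtracting the gradient at this point gives $G=\bar AW+R$, where
$$\bar A=\int_0^1D^2H(X^{11}-rW)\,dr,\qquad
R=\int_0^1\!\!\int_0^1D^3H(X^{00}+rv+r'w)(v,w,\cdot)\,dr\,dr' .$$
By (C3), $u\cdot R\le0$ for every $u\in\cC$.

\medskip
\noindent
{\it The backward vector.} Fix $T>0$ and a realization of the noise. Solve the ordinary differential equation
$$\dot u=P\bar A(t)\,u\quad\text{on }[0,T],\qquad u(T)=\bar c .$$
In reversed time it has the form \eqref{eq:lin}. Hence $u(t)\in\cC$ and $u_z(t)=c$ on $[0,T]$. Since $\bar A$ is symmetric and $PW=W$,
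$$\frac{d}{dt}(u\cdot W)=u\cdot\bar AW-u\cdot PG=u\cdot\bar AW-u\cdot G+c\cdot G_z=c\cdot G_z-u\cdot R\ \ge\ c\cdot G_z .$$
Integration gives
$$\int_0^Tc\cdot G_z(t)\,dt\ \le\ \bar c\cdot W(T)\ \le\ 2K^2|a||c| .$$
Divide by $T$ and let $T\to\infty$. By (R2) and (R1), the time average of $\nabla_zH(X^{ij})$ tends almost surely to $-\nabla\Phi(z+ia+jb)$. This proves \eqref{eq:four}.
\end{proof}

\begin{cor}\label{cor:marginal}
In the setting of Theorem~\ref{thm:coupling}, suppose that $m=1$, that $H$ is convex with $\int_\Omega e^{-H}<\infty$, and that $\cC$ contains a vector with $v_z>0$. Then the $z$-marginal of the probability density proportional to $e^{-H}$ belongs to $\cS$.
\end{cor}

\begin{proof}
The marginal density is proportional to $e^{\Phi}$. By (C1), it is positive on an interval of the form $(L,\infty)$. By Pr\'ekopa's theorem \cite{Prekopa}, $\Phi'$ is nonincreasing. By \eqref{eq:four} with $a=b>0$, it is midpoint convex, and hence convex.
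\end{proof}

\section{Examples of convex scores}\label{sec:examples}

We now prove Theorem~\ref{thm:main}. By Prop.~\ref{prop:skew}, it suffices to show that each law belongs to $\cS$ and is not normal. For the latter, observe that if one normal law stochastically dominates another, then their variances are equal, as a comparison of both tails shows. So a law that dominates two normal laws with different positive variances is neither normal nor a point mass.

\subsection{Hermite and Laguerre ensembles}\label{sec:gas}

To rule out collisions, fix $\varepsilon>0$ and let $U(r)=-\beta\log r+\varepsilon r^{-3}$. In the Laguerre case, also add $\varepsilon(x^2+x^{-3})$ to $V$. In both cases
\begin{equation}\label{eq:signs}
\inf V''>0,\qquad V'''\le0,\qquad U''>0,\qquad U'''<0 .
\end{equation}
This is where $\alpha\ge0$ is used. Let $\Omega=\{x_1>\dots>x_N\}$, with the extra restriction $x_N>0$ in the Laguerre case. Put
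$$H(x)=\sum_iV(x_i)+\sum_{i<j}U(x_i-x_j),\qquad z=x_1,\quad y=(x_2,\dots,x_N).$$

\noindent
{\it Regularity.} Extended by zero, $e^{-H}$ is $C^1$ on $\R^N$, and both it and its gradient have Gaussian decay. This gives (R1).

For (R2), let $F=H(z,\cdot)$, let $y^*$ be its minimizer, and let $\mathcal L=\Delta-\nabla F\cdot\nabla$. Convexity gives $\mathcal L|y-y^*|^2\le2(N-1)$, so the diffusion cannot escape to infinity in finite time. Let $\rho$ be the minimum of $1$, the gaps $x_i-x_{i+1}$, and (in the Laguerre case) $x_N$. On a bounded subset of $\Omega_z$ there are constants $c,C>0$ with
$$F\ge\varepsilon\rho^{-3}-C,\qquad \Delta F\le C\rho^{-5},\qquad
|\nabla F(y)|\ge\frac{F(y)-F(y^*)}{|y-y^*|}\ge c\rho^{-3}-C .$$
Hence $\mathcal LF=\Delta F-|\nabla F|^2$ is bounded above there. Since $F\to\infty$ at the boundary, It\^o's formula and stopping show that the boundary is not reached in finite time.

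\medskip
\noindent
{\it The cone.} Take $\cC=\{v_1\ge v_2\ge\dots\ge v_N\ge0\}$. Its elements move every particle to the right and shrink no gap. Condition (C1) is clear. Condition (C3) follows from \eqref{eq:signs}, because
$$D^3H(u,v,w)=\sum_iV'''(x_i)u_iv_iw_i+\sum_{i<j}U'''(x_i-x_j)(u_i-u_j)(v_i-v_j)(w_i-w_j).$$
For (C2), write $A=D^2H(x)$ and $c_{ij}=U''(|x_i-x_j|)$, so that
$$(Av)_i=V''(x_i)v_i+\sum_{j\ne i}c_{ij}(v_i-v_j).$$
Recall that $P$ sets the first coordinate to zero. There are three kinds of faces.

\smallskip
\noindent
{\bf Case i:} $v_1=v_2$. We need $(Av)_2\ge0$. This holds because $v_2$ is nonnegative and is a largest coordinate of $v$.

\smallskip
\noindent
{\bf Case ii:} $v_i=v_{i+1}$ with $2\le i<N$. We need the nonpositivity of
$$(Av)_i-(Av)_{i+1}=\big(V''(x_i)-V''(x_{i+1})\big)v_i+\sum_{j\ne i,i+1}(c_{ij}-c_{i+1,j})(v_i-v_j).$$
The first term is nonpositive because $V''$ is nonincreasing. For $j<i$ we have $c_{ij}\ge c_{i+1,j}$ and $v_i\le v_j$. For $j>i+1$ both inequalities are reversed. So every term is nonpositive.

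\smallskip
\noindent
{\bf Case iii:} $v_N=0$. Then $(Av)_N=-\sum_{j<N}c_{Nj}v_j\le0$, as required.

\medskip
\noindent
By Corollary~\ref{cor:marginal}, the law of $x_1$ belongs to $\cS$. As $\varepsilon\downarrow0$, the function $e^{-H}$ increases to \eqref{eq:beta}. By Lemma~\ref{lem:closed}, the largest point of the original ensemble has its law in $\cS$.

In the Laguerre case $x_1$ is positive, so it is not normal. The Hermite ensemble is the spectrum of a symmetric tridiagonal matrix with independent standard normal diagonal entries \cite{DE}. The largest eigenvalue is at least the first diagonal entry, and at least the trace divided by $N$. These are normal with variances $1$ and $1/N$. This proves (a).

\subsection{Tracy--Widom distributions}

By \cite[Thm.~1.1]{RRV}, $TW_\beta$ is the weak limit of increasing affine images of the largest $\beta$-Hermite point. By \cite[Thm.~1.3]{RRV},
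$$P(TW_\beta>x)=\exp\big\{-\tfrac23\beta x^{3/2}(1+o(1))\big\}\qquad\text{as }x\to\infty,$$
so this law is neither normal nor a point mass. Thus (b) follows from (a) and Lemma~\ref{lem:closed}.

\subsection{O'Connell--Yor polymer}\label{sec:OY}

We begin with a finite system of interacting Gaussian walks. Fix times $t_0<t_1<\dots<t_n$, starting points $x_{1,0},\dots,x_{N,0}$, and drifts $\theta_i$. Put $\delta_k=t_k-t_{k-1}$. For $x=(x_{i,k})\in\R^{N\times n}$ let
\begin{equation}\label{eq:lines}
H(x)=\sum_{i=1}^N\sum_{k=1}^n\frac{(x_{i,k}-x_{i,k-1}-\theta_i\delta_k)^2}{2\delta_k}
+\sum_{i=1}^{N-1}\sum_{k=1}^n\delta_k\,e^{x_{i+1,k}-x_{i,k}} .
\end{equation}

\begin{lem}\label{lem:lines}
Under the density proportional to $e^{-H}$, with $H$ as in \eqref{eq:lines}, the law of each coordinate $x_{1,l}$ of the top line belongs to $\cS$.
\end{lem}

\begin{proof}
Take $\Omega=\R^{N\times n}$ and $z=x_{1,l}$. The function $H$ is smooth and uniformly convex, and its gradient grows at most exponentially. This gives (R1) by dominated convergence. Non-explosion follows from convexity, as in Sect.~\ref{sec:gas}. So $H$ is regular.

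Let $Q$ be the $n\times n$ matrix of the form $\sum_k(w_k-w_{k-1})^2/\delta_k$, where $w_0=0$. Thus
$$(Qw)_k=\frac{w_k-w_{k-1}}{\delta_k}+\frac{w_k-w_{k+1}}{\delta_{k+1}},$$
with the last term absent for $k=n$. For a vector $w\ge0$ we have
\begin{equation}\label{eq:maxp}
(Qw)_k\le0\ \text{ if }w_k=0,\qquad (Qw)_k\ge0\ \text{ if }w_k=\max w .
\end{equation}
Write $v_1,\dots,v_N\in\R^n$ for the rows of $v$. Let $d_i=v_i-v_{i+1}$ for $i<N$, and $d_N=v_N$. Put $c_{i,k}=\delta_ke^{x_{i+1,k}-x_{i,k}}$ for $1\le i<N$. Terms containing $c_{i,k}$ with any other $i$ are read as zero. The Hessian $A=D^2H(x)$ acts by
\begin{equation}\label{eq:Alines}
(Av)_{i,k}=(Qv_i)_k+c_{i,k}d_{i,k}-c_{i-1,k}d_{i-1,k}.
\end{equation}
Set $(Av)_{N+1,k}=0$. If all entries of $d$ are nonnegative and $d_{i,k}=0$, then \eqref{eq:maxp} gives
\begin{equation}\label{eq:gap}
(Av)_{i,k}-(Av)_{i+1,k}=(Qd_i)_k-c_{i-1,k}d_{i-1,k}-c_{i+1,k}d_{i+1,k}\le0 .
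\end{equation}
Here it matters that $Q$ is the same for all lines.

Now take
$$\cC=\{v:\ d_{i,k}\ge0\text{ for all }i,k,\ \text{ and }\ v_{1,k}\le v_{1,l}\text{ for all }k\ne l\}.$$
Every entry of $v\in\cC$ lies in $[0,v_{1,l}]$, which gives (C1). The cone contains the vector with all entries equal to $1$. Only the exponential terms of $H$ contribute to $D^3H$. Each contributes $-c_{i,k}$ times a product of three nonnegative gaps, which gives (C3).

It remains to check (C2). On the faces $d_{i,k}=0$ with $(i,k)\ne(1,l)$, it is \eqref{eq:gap}. On the face $d_{1,l}=0$ we need $(Av)_{2,l}\ge0$. There $v_{2,l}=v_{1,l}$ is a largest entry of $v_2$, so this follows from \eqref{eq:maxp} and \eqref{eq:Alines}. On the faces $v_{1,k}=v_{1,l}$ we need $(Av)_{1,k}\ge0$, which follows in the same way. Corollary~\ref{cor:marginal} completes the proof.
\end{proof}

\medskip
\noindent
To pass to the polymer we use two known facts about the class-one Whittaker function $\psi_\theta$. It is smooth and positive on $\R^N$, and symmetric in $\theta\in\R^N$. Let $\mathcal V(x)=\sum_{i<N}e^{x_{i+1}-x_i}$.
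\begin{itemize}
\item[(F1)] (O'Connell \cite[Thm.~3.1]{OC}.) There is an $\R^N$-valued process $\Lambda(t)$, $t>0$, adapted to the filtration of $B_1,\dots,B_N$, with $\Lambda_1(t)=\log Z_N(t)$. In its own filtration it is a diffusion with generator $\frac12\Delta+\nabla\log\psi_\theta\cdot\nabla$.
\item[(F2)] (Baudoin and O'Connell \cite{BO}.) If $\theta_1>\dots>\theta_N$, then $\psi_\theta(x)$ is a constant multiple of $e^{\theta\cdot x}\phi(x)$. Here $\phi(x)=E_x\exp\{-\int_0^\infty\mathcal V(\omega_r)\,dr\}$, and $\omega$ is a Brownian motion in $\R^N$ with drift $\theta$, started at $x$.
\end{itemize}

\begin{lem}\label{lem:approx}
Let $\mathcal T_q$ be the weak closure of the set of laws of $(x_{1,l_1},\dots,x_{1,l_q})$ in the systems \eqref{eq:lines}, over all choices of parameters and indices. For any drifts and any $\tau_1,\dots,\tau_q>0$, the law of $(\log Z_N(\tau_1),\dots,\log Z_N(\tau_q))$ belongs to $\mathcal T_q$.
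\end{lem}

\begin{proof}
By \eqref{eq:OY}, this law is weakly continuous in the drifts, so we may assume that they are distinct. By symmetry of $\psi_\theta$, we may list them in decreasing order in the generator of (F1).

Fix $0<\varepsilon<\min_j\tau_j$ and $x\in\R^N$. Start $\omega$ at $x$ at time $\varepsilon$, and choose a grid $\varepsilon=t_0<\dots<t_n=T$ that contains all $\tau_j$. Weight the law of $\omega$ by $\exp\{-\sum_k\delta_k\mathcal V(\omega_{t_k})\}$ and normalize. The values of $\omega$ on the grid then form the system \eqref{eq:lines}.

Let the mesh tend to zero, and then let $T\to\infty$. The weights are bounded by $1$ and converge to $\exp\{-\int_\varepsilon^\infty\mathcal V(\omega_r)\,dr\}$. This limit is almost surely positive because the drifts are strictly ordered. So the weighted laws converge in total variation. Up to time $t$, the limiting law has density
$$\exp\Big\{-\int_\varepsilon^t\mathcal V(\omega_r)\,dr\Big\}\,\frac{\phi(\omega_t)}{\phi(x)}$$
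with respect to the law of $\omega$. By Girsanov's theorem and (F2), it is the diffusion with drift $\theta+\nabla\log\phi=\nabla\log\psi_\theta$.

Let $\mathcal G_\varepsilon=\sigma(\Lambda(r):0<r\le\varepsilon)$. By (F1) and the above, the conditional law of $(\Lambda_1(\tau_j))_{j\le q}$ given $\mathcal G_\varepsilon$ belongs to $\mathcal T_q$ almost surely. The $\sigma$-field $\bigcap_\varepsilon\mathcal G_\varepsilon$ is trivial by Blumenthal's zero-one law. Apply backward martingale convergence to a countable convergence-determining family of test functions. Along a sequence $\varepsilon\downarrow0$, the conditional laws then converge weakly to the unconditional law, almost surely. As $\mathcal T_q$ is closed, the lemma follows.
\end{proof}

\noindent
Lemmas~\ref{lem:closed}, \ref{lem:lines} and \ref{lem:approx} show that the law of $\log Z_N(t)$ is in $\cS$ or is a point mass. Now restrict the integral \eqref{eq:OY} to a subset of the simplex of positive volume and apply Jensen's inequality. This bounds $\log Z_N(t)$ from below by a normal variable of variance $\int_0^t\sum_i\pi_i(r)^2\,dr$, where $\pi_i(r)$ is the proportion of the subset on which $s_{i-1}<r<s_i$. The variance is less than $t$ for the whole simplex, and it tends to $t$ as the subset shrinks to a point. So the law is neither normal nor a point mass. This proves (c).

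\subsection{Deformed GUE}

By unitary invariance, take $A=\mathrm{diag}(\theta_1,\dots,\theta_N)$. Normalize $G$ to have standard normal diagonal entries. The largest eigenvalue of $A+G$ has the same law as
$$\max_{0=s_0\le s_1\le\dots\le s_N=1}\ \sum_{i=1}^N\big(B_i(s_i)-B_i(s_{i-1})\big);$$
this is the top particle of Warren's process with drifts \cite{FF}. By Brownian scaling and Laplace's method, the maximum is the weak limit as $\lambda\to\infty$ of $\lambda^{-1}\log Z_N(\lambda^2)$, taken with drifts $\theta_i/\lambda$. The first diagonal entry and the trace exclude normal laws and point masses, as in Sect.~\ref{sec:gas}. So (d) follows from (c) and Lemma~\ref{lem:closed}.

\subsection{KPZ equation}

Take zero drifts and fix $t>0$. By Nica \cite{Nica}, there are deterministic constants $C(N,t,x)$ such that
\begin{equation}\label{eq:Nica}
\log Z_N\big(\sqrt{tN}+x\big)-C(N,t,x)\ \Longrightarrow\ h(t,x)\qquad\text{as }N\to\infty,
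\end{equation}
in the sense of finite-dimensional distributions in $x$. The law of $h(t,x)+x^2/2t$ does not depend on $x$. Its upper tail at large $r$ is at least $e^{-cr^{3/2}}$, with $c$ depending on $t$ \cite{CG}. So this law is neither normal nor a point mass, and (e) follows from (c) and Lemma~\ref{lem:closed}. The proof of Theorem~\ref{thm:main} is complete.

\section{Extending to several points}\label{sec:several}

So far the parameter $z$ has been the position of one particle. We now let it be an external field acting on the whole top line.

\begin{lem}\label{lem:field}
In the system \eqref{eq:lines}, $\kappa_3(x_{1,j},x_{1,k},x_{1,l})\ge0$ for all $j,k,l$.
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:coupling} to
$$\widehat H(z,x)=H(x)-\sum_{k=1}^nz_kx_{1,k},\qquad (z,x)\in\R^n\times\R^{N\times n}.$$
It is regular for the same reasons as in Lemma~\ref{lem:lines}, whose notation we keep. The function $\Phi(z)-\Phi(0)$ is the cumulant generating function of the top line. Write vectors as $(a,v)$ and take
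$$\cC=\{(a,v):\ a\ge0,\ \ d_{i,k}\ge0\text{ for all }i,k,\ \ v_1\le Q^{-1}a\}.$$
The entries of $Q^{-1}$ are $\min(t_j,t_k)-t_0>0$, so $(a,0)\in\cC$ for every $a\ge0$. Condition (C1) holds because $0\le v_i\le Q^{-1}a$. The added term has no third derivative, so (C3) holds as before.

The vector $P\,D^2\widehat H\,(a,v)$ has zero $z$-component, and its remaining part is $Av$ with $a$ subtracted from the top row. So (C2) is trivial on the faces $a_k=0$. On the faces $d_{i,k}=0$ it follows from \eqref{eq:gap} and $a\ge0$. Finally, let $w=Q^{-1}a-v_1\ge0$. On the face $w_k=0$ we need $a_k-(Av)_{1,k}\le0$. By \eqref{eq:Alines} and \eqref{eq:maxp},
$$a_k-(Av)_{1,k}=(Qw)_k-c_{1,k}d_{1,k}\le0 .$$
Thus \eqref{eq:four} holds for all $a,b,c\ge0$. Since $\Phi$ is smooth, all its third partial derivatives are nonnegative. At $z=0$ they are the third cumulants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
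Consider the laws on $\R^3$ that have log-concave one-dimensional marginals (point masses included) and satisfy $\kappa_3\ge0$. A tight family of log-concave laws has uniformly exponential tails \cite{Borell}, so this set is weakly closed. It is also invariant under translations and positive dilations.

By Pr\'ekopa's theorem and Lemma~\ref{lem:field}, it contains $\mathcal T_3$. By Lemma~\ref{lem:approx} and \eqref{eq:Nica}, it contains the law of $(h(t,x_1),h(t,x_2),h(t,x_3))$. After centering and rescaling by positive constants, $h(t,\cdot)$ converges as $t\to\infty$ to $\mathcal A(x)-x^2$ in finite-dimensional distributions \cite{QS,Virag}. This gives the second inequality.
\end{proof}

\section{Discussion}\label{sec:dis}

The proofs give a common reason for the direction of skewness in these models. When the top particle is pulled up, the others follow, but each lags behind the one above it. The gaps widen, and wider gaps interact more weakly. The system therefore becomes softer the further it is pulled, and this is the statement that $-(\log f)''$ is nonincreasing.

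Theorem~\ref{thm:main} also yields inequalities for exactly solvable quantities. For $\beta=2$, let $q$ be the Hastings--McLeod solution of Painlev\'e II and let $I(x)=\int_x^\infty q^2$. The distribution function $F_2$ satisfies $F_2'=IF_2$ \cite{TW}. So part (b) says that
$$q^2+\frac{2qq'}{I}+\frac{q^4}{I^2}$$
is nonincreasing on the whole real line. By Remark~\ref{rem:tilt} and part (e), the moments of the narrow wedge stochastic heat equation satisfy $\frac{d^3}{dk^3}\log E[Z(t,x)^k]>0$ for all $t>0$ and all real $k>0$.

\medskip
\noindent
Next, we turn to earlier work. The closest results are of second order. Baslingker and Krishnapur \cite{BK} proved log-concavity of $TW_\beta$, and Wu \cite{Wu} studied log-concavity of the Airy, O'Connell--Yor and KPZ line ensembles. Log-concavity is invariant under reflection, so it carries no information about the direction of skewness.

Part of the skewness statement can be reached by an older route. By Ehrhard's inequality \cite{Ehrhard}, a convex function of a Gaussian vector has the law of an increasing convex function of one normal variable; see \cite{Kwapien,Valettas}. It is thus at least as skewed as the normal law in the sense of van Zwet \cite{Zwet}. This applies, for instance, to the polymer free energy. It gives weak forms of the classical inequalities and of the monotonicity of $\nu_p$ for $p\ge1$. It does not give a convex score, since such a function may even have a density with interior jumps. Nor does it give Theorem~\ref{thm:three}: for a standard normal $X$, the variables $X$, $-X$ and $X^2$ are all convex in $X$, yet their joint cumulant is $-2$.

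Theorem~\ref{thm:coupling} is a relative of the Griffiths--Hurst--Sherman inequality \cite{GHS,EMN}, which fixes the sign of third cumulants in ferromagnets. There the sign comes from the single-spin measure. Here it comes from the interaction, and the relevant cone is defined by gaps. Representing correlations through linearized Langevin dynamics goes back to Helffer and Sj\"ostrand \cite{HS}, and synchronous coupling of such dynamics was used by Funaki and Spohn \cite{FS}. A monotonicity of gaps for non-intersecting Brownian motions, related to (C2), appears in Aggarwal and Huang \cite{AH}.

\medskip
\noindent
We close with three questions that are not settled here. The first is whether the score remains convex for the KPZ equation with flat or stationary initial data. The second is whether it is convex for the Laguerre ensembles with $-1<\alpha<0$, which include square real Wishart matrices. The third concerns the magnitude of skewness. The numerical values quoted in the introduction decrease with $\beta$, and it would be interesting to know whether the laws $TW_\beta$ are totally ordered in the sense of van Zwet.

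\end{document}
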